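# EXACT SUPPORT PARITY: THE MOST POWERFUL TEST FROM $K$ NEAREST REFERENCES IN THE LOCAL POISSON MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reference-based anomaly detectors raise more false alarms where normal references are sparse. We determine how far this bias can be corrected from the $K$ nearest references. In our model, references form a Poisson process on an affine subspace of unknown dimension $d$ and unknown spacing $r$, and anomalies lie at distance $\delta$ from that subspace.

Two references already give a closed-form p-value that is exactly uniform for every $d$ and $r$, without calibration data. For each $K\ge2$, we construct a test whose false-positive rate is the same for all $r$ and all $d\ge K$. When $d>K$, it is uniformly most powerful among such tests that see only the distances among the query and its $K$ nearest references. As $d\to\infty$, the detection boundary of this class is $\delta^2\asymp r^2\sqrt{d-K+1}/(Kd)$ throughout $2\le K<d$.

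In contrast, at levels below $1/(K+1)$, a monotone or binned correction based on reference isolation must either exceed its level or miss anomalies that the two-reference test almost always detects. Our parity guarantee extends asymptotically to mixtures of manifolds with independently sampled references, under arbitrary dependence between channels.

## 1 INTRODUCTION

Many detectors for sensor streams score a window by its distance to stored normal references. Operating regimes receive different numbers of references, so a shared threshold gives them different false-positive rates (FPRs). Anonymous (2026) call this *Normal Support Imbalance*. Their method, RestoreAD, obtains both a score and a support estimate from the same three retrieved references per channel. Support is measured by how isolated those references are, and Cross-Support Normality Calibration (CSNC) shifts the score within bins of that estimate.

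CSNC lowers the reported FPR gap between bins from 33.25 to 27.43 percentage points. Its guarantee assumes that support changes only the location of the score distribution. Can a few retrieved references remove the dependence on support entirely, and how much detection power must be given up to do so?

The difficulty is that regimes differ in intrinsic dimension as well as density. Density sets the scale of nearest-neighbor distances, while dimension sets the shape of their distribution. Local normalization cancels the leading density term, but a mismatch remains when dimensions differ (Wilkinghoff & Tan, 2026). Dimension-aware scores insert an estimate of the dimension (Anderberg et al., 2024), which three neighbors cannot provide accurately.

We remove both parameters by conditioning. We work in the local Poisson model of nearest-neighbor geometry (Levina & Bickel, 2004), with anomalies displaced from the normal subspace. The radius of the retrieved set and the volume it spans contain all its information about the regime. Given these two numbers, the evidence for an anomaly is the distance from the query to the affine hull of its references. We call the resulting procedure the *hull test*.

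The paper makes three contributions:

- **Exact parity.** In the Poisson model, two references give an exactly uniform p-value at every density and dimension. With independently sampled references, parity holds asymptotically on mixtures of manifolds and across dependent channels (Theorems 1 and 4).
- **A matching lower bound.** For $d>K\ge2$, no detector with parity that sees only the distances among the query and its $K$ nearest references has more power than the hull test. We find this optimal power as $d\to\infty$, for fixed and for growing $K$ (Theorems 2 and 3).
- **A barrier for isolation-based calibration.** At levels below $1/(K+1)$, we construct a finite family of Poisson regimes on which every monotone or $B$-bin isolation rule fails. This includes CSNC for a single channel and window (Theorem 5).

## 2 PROBLEM FORMULATION

### 2.1 Local Reference Model

A *regime* $(d,r)$ is a homogeneous Poisson process of references on a $d$-dimensional affine subspace $F$ of a larger Euclidean space. A ball of radius $r$ in $F$ contains one reference on average, so larger $r$ means weaker support.

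A query $x$ lies at distance $\delta\ge0$ from $F$. It is normal if $\delta=0$ and anomalous otherwise. We write $P_{d,r,\delta}$ for the resulting law and $E_{d,r,\delta}$ for its expectation. The detector knows none of $F,d,r,\delta$.

### 2.2 Retrieved-Reference Detectors

Let $y_1,\dots,y_K$ be the references nearest to $x$, at distances $\ell_1<\dots<\ell_K$. Distances are Euclidean; for unit vectors, cosine distance is half the squared Euclidean distance. Define

$$R=\ell_K,\qquad G_{ij}=\langle y_i-x,\,y_j-x\rangle/R^2 .$$

The pair $(R,G)$ is equivalent to the list of all distances among $x,y_1,\dots,y_K$. A *$K$-reference detector* is a measurable function $\varphi(R,G)\in[0,1]$, interpreted as an alarm probability. Its FPR is $E_{d,r,0}\varphi$, and its power is $E_{d,r,\delta}\varphi$.

### 2.3 Cross-Support Parity

Fix $\alpha\in(0,1)$. A $K$-reference detector has *parity at level $\alpha$* if

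$$E_{d,r,0}\,\varphi=\alpha\qquad\text{for every } r>0 \text{ and every integer } d\ge K. \tag{1}$$

Flagging queries at random satisfies (1). Our aim is to maximize power subject to it.

## 3 METHOD

### 3.1 Hull Score and Support Statistic

Like RestoreAD, the hull test extracts a score and a support statistic from one retrieval. For $K\ge2$, put

$$W=\det G,\qquad \eta=\frac{\operatorname{dist}\big(x,\operatorname{aff}(y_1,\dots,y_K)\big)^2}{R^2}=\min_{\mathbf 1^\top v=1}v^\top Gv. \tag{2}$$

The score is $\eta$, and the support statistic is $(R,W)$. When $G$ is invertible, $1/\eta=\mathbf 1^\top G^{-1}\mathbf 1$.

### 3.2 Cross-Support Calibration

Let $\Omega$ be the set of positive definite $K\times K$ matrices with $G_{11}<\dots<G_{KK}=1$. It is a bounded open set in dimension $m=K(K+1)/2-1$. Let $\Pi_w$ be the law of a uniform element of $\Omega$ given that its determinant is $w$. Appendix A.2 gives its density. The *hull p-value* is

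$$p_K(G)=\Pi_{W}\{G':\eta(G')\ge\eta(G)\}. \tag{3}$$

The hull test is $\varphi_K^\star=\mathbb I[p_K\le\alpha]$. Nothing in (3) is fitted to data.

For $K=2$, let $\omega$ be the angle between $y_1-x$ and $y_2-x$. Then (3) becomes

$$p_2=\frac12\left(1-\frac{\ell_1\cos\omega}{\sqrt{\ell_2^2-\ell_1^2\sin^2\omega}}\right). \tag{4}$$

We use (4) for collinear points too. In any other degenerate configuration we set $p_K=1$.

Formula (4) has a simple interpretation. For a normal query, given $y_2$, the point $y_1$ is uniform in a ball. It is therefore uniform along the chord through it parallel to $y_2-x$, whatever the dimension. The p-value is the fraction of that chord lying beyond $y_1$.

### 3.3 Theoretical Properties and Complexity

All proofs appear in Appendix A.

**Parity and optimality.**

**Theorem 1** (Exact parity)**.** *For $d\ge K\ge2$ and $r>0$, under $P_{d,r,0}$, the variable $p_K$ is uniform on $[0,1]$ and independent of $(R,W)$. For $K=2$, it is given by (4) and is uniform for every $d\ge1$.*

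**Theorem 2** (Optimal power under parity)**.** *Let $K\ge2$, and let $\varphi$ be a $K$-reference detector.*

*(a) It has parity at level $\alpha$ if and only if its null alarm probability given $(R,W)$ equals $\alpha$ almost everywhere.*

*(b) If it has parity at level $\alpha$, then*

$$E_{d,r,\delta}\,\varphi\le E_{d,r,\delta}\,\varphi_K^\star\qquad\text{for all } d>K,\ r>0,\ \delta>0. \tag{5}$$

*If equality holds for one such $(d,r)$ and all $\delta$, then $\varphi=\varphi_K^\star$ almost everywhere.*

*(c) Fix $d>K$ and $r,\delta,\zeta>0$. There are finitely many regimes and a positive tolerance such that (5) holds up to an additive $\zeta$ for every $\varphi$ whose FPR in those regimes is within that tolerance of $\alpha$.*

By part (a), calibrating within levels of a support statistic is necessary for parity, and $(R,W)$ is the statistic to use.

**Detection boundary.** For $d>K\ge2$, define

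$$k=d-K+1,\qquad N=\frac{K(K-1)}2,\qquad \theta=\frac{\delta^2}{r^2}\,d\sqrt{\frac Nk}. \tag{6}$$

**Theorem 3** (Sharp resolution)**.** *Let $d>K\ge2$.*

*(a) Every $K$-reference detector with parity at level $\alpha$ has power at most $\alpha+2\theta$. It suffices that its FPR be $\alpha$ in this one dimension for all spacings in some open interval.*

*(b) Fix $K$ and $\theta$, and let $d\to\infty$. The power of $\varphi_K^\star$ converges to that of the one-sided level-$\alpha$ Student test with $N+2K-3$ degrees of freedom and noncentrality $\theta$.*

*(c) Fix $\theta$, and let $K\to\infty$ with either $k\to\infty$ or $k$ fixed. The power of $\varphi_K^\star$ converges to $\Pr(\xi+\theta>\xi_\alpha)$. Here $\xi$ is standard normal in the first case and $(\chi_k^2-k)/\sqrt{2k}$ in the second, and $\xi_\alpha$ is its upper $\alpha$-quantile.*

Every sequence with $d\to\infty$ has a subsequence covered by (b) or (c). By Chebyshev's inequality, the limits tend to one as $\theta\to\infty$, uniformly in $K$ and $k$. The detection boundary is therefore

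$$\delta^2\asymp r^2\,\frac{\sqrt{d-K+1}}{Kd}.$$

For fixed $K$, this gives $\delta\asymp rd^{-1/4}$. A detector that knows the regime succeeds as soon as $\delta\gg rd^{-1/2}$, by thresholding $\ell_1$ (Appendix A.7). Thus parity costs $K$-reference detectors a factor of order at least $d^{1/4}$ in resolution. With RestoreAD's choice $K=3$, the best limiting power is that of a Student test with six degrees of freedom.

**Curved regimes and dependent channels.** Let a normal query $X=(X^{(1)},\dots,X^{(C)})$ have any joint law, with channel marginals $\mu_1,\dots,\mu_C$. For each channel, draw $M$ independent references from $\mu_c$, independently of $X$ and of the other channels' references. Using Fisher's combination, raise an alarm when $-\sum_c\log p_K^{(c)}$ exceeds the upper $\alpha$-quantile of $\operatorname{Gamma}(C,1)$.

**Theorem 4** (Parity on mixtures of manifolds)**.** *Suppose each $\mu_c$ is a finite or countable mixture of distributions with densities on $C^1$ submanifolds of a Euclidean space. Their dimensions are positive and may differ. Take $K=2$, or any fixed $K\ge2$ not exceeding the smallest dimension. As $M\to\infty$:*

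*(a) $\Pr(\mathrm{alarm}\mid X=x)\to\alpha$ for almost every $x$.*

*(b) For each Borel set $A$ with $\Pr(X\in A)>0$, the FPR on $A$, conditional on the stored references, converges to $\alpha$ in probability.*

*(c) Consider one channel and $\alpha<1/2$. If its law near $x$ has a positive $C^2$ density on a $d$-dimensional $C^2$ submanifold through $x$, then $\Pr(p_2\le\alpha\mid X=x)=\alpha+O(M^{-2/d})$.*

**Complexity.** In embedding dimension $D$, computing $(W,\eta)$ after retrieval costs $O(K^2D+K^3)$. For $K\ge3$, the p-value is a fixed function of these two numbers and can be tabulated once.

## 4 CONTROLLED SUPPORT-IMBALANCE ANALYSIS

### 4.1 A Barrier for Isolation-Based Calibration

CSNC also reads the *isolation* $\rho_j$, the distance from $y_j$ to its nearest other reference. It therefore falls outside Theorem 2 and needs a separate lower bound. Consider rules $\varphi(\ell,\rho)\in\{0,1\}$ based on all $K$ distances and all $K$ isolations.

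- A rule is *monotone* if it is nondecreasing in each $\ell_j$ and nonincreasing in each $\rho_j$. Thresholding $\ell_1/\rho_1$ (Tax, 2001) is an example.
- A rule is *$B$-binned* if it equals $\mathbb I[s(\ell)>\tau_{b(\rho)}]$. Here $s$ and $b$ are coordinatewise nondecreasing, $b$ takes values in $\{1,\dots,B\}$, and the thresholds are arbitrary.

For one channel and window, CSNC is $B$-binned for any fixed percentile map, bin boundaries and shifts.

**Theorem 5** (Isolation barrier)**.** *Fix $K\ge1$ and $0<\alpha<1/(K+1)$. There is $\kappa>0$ such that, for every $B\ge1$ and $\zeta>0$, some finite family of regimes has the following property.*

*Every monotone or $B$-binned rule with FPR at most $\alpha$ throughout the family has, in one of its regimes $(d,r)$, both FPR at most $\zeta$ and power at most $\zeta$ at $\delta=\kappa r$. In that regime, $\varphi_2^\star$ has FPR exactly $\alpha$ and power at least $1-\zeta$.*

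*For $K=1$ and $\alpha=0.05$, one may take $\kappa=9$.*

The rule may be chosen with full knowledge of the family, so the failure does not come from estimation error. A margin wide enough for a low-dimensional regime hides anomalies in a high-dimensional one.

### 4.2 Additional Retrieval

The restriction to the $K$ nearest references in Theorems 2 and 3 cannot simply be dropped. A second retrieval, used in a non-monotone way, can improve resolution.

**Proposition 1.** *There is a detector based on $y_1,y_2$ and two further, adaptively retrieved references whose FPR is exactly $\alpha$ in every regime. Its power tends to one when $d\to\infty$ and $d\delta^2/r^2\to\infty$.*

## 5 RELATED WORK

**Local normalization and false-alarm control.** Local outlier scores compare a query with the spacing of nearby references (Breunig et al., 2000; Tax, 2001; Wilkinghoff et al., 2025). The closest guarantee for a $K$-reference detector that we know is that of Zhang et al. (2009). Under local uniformity, they bound the FPR of their score by $e^{-c(K-2)}$ with $c<2/25$, which exceeds $0.9$ at $K=3$. Zhao & Saligrama (2009) obtain asymptotic optimality under a constraint on the overall FPR, which places false alarms in low-density regions. We are not aware of an earlier optimality result under exact parity in both density and dimension.

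**Neighbor geometry.** Distance ratios and angles are used to estimate intrinsic dimension (Levina & Bickel, 2004; Ceruti et al., 2014; Facco et al., 2017), and angles to rank outliers (Kriegel et al., 2008). Vincent & Bengio (2001) classify by distance to a local affine hull. The Beta law and independence in Lemma 1(ii) are a version of the decomposition of random simplices due to Miles (1971) and Ruben & Miles (1980). Grote et al. (2019) give related Beta-product formulas. Conditioning on a complete sufficient statistic is the classical method of Neyman structure (Lehmann & Romano, 2005, Chapter 4).

## 6 CONCLUSION

In the local Poisson model, two references suffice to remove support-dependent false-alarm bias exactly. Among detectors with parity that use only the $K$ nearest references, the hull test is optimal for every $d>K$, and its resolution is known sharply as $d\to\infty$. At levels below $1/(K+1)$, monotone and binned uses of isolation cannot achieve parity.

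## A PROOFS AND ADDITIONAL THEORETICAL ANALYSIS

### A.1 Law of the Retrieved Geometry

Write $k=d-K+1$ and $a=k/2-1$. Define

$$\psi(t)=t(1-t)^{K-1},\qquad Y=W/\psi(\eta),\qquad T_\varepsilon G=(1-\varepsilon)G+\varepsilon\mathbf 1\mathbf 1^\top .$$

**Lemma 1.** *Let $d\ge K\ge2$.*

*(i) Under $P_{d,r,0}$, $R$ and $G$ are independent, $(R/r)^d\sim\operatorname{Gamma}(K,1)$, and $G$ has density proportional to $W^a$ on $\Omega$.*

*(ii) Under $P_{d,r,0}$, $\eta\sim\operatorname{Beta}\big(k/2,(Kd-k)/2\big)$, independently of $Y$.*

*(iii) Under $P_{d,r,\delta}$, there is a pair $(R_0,G_0)$ with the null law such that, with $\varepsilon=\delta^2/R^2$,*

$$R^2=R_0^2+\delta^2,\qquad G=T_\varepsilon G_0,\qquad \eta=\varepsilon+(1-\varepsilon)\eta(G_0),\qquad Y=Y(G_0).$$

*The likelihood ratio against $P_{d,r,0}$ is*

$$L_\delta(R,\eta)=g_\delta(R)\,(1-\varepsilon/\eta)^a\,\mathbb I[\eta>\varepsilon], \tag{7}$$

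*where $0<g_\delta(R)<\infty$ for $R>\delta$.*

*Proof.* (i) The vectors $v_j=y_j-x\in\mathbb R^d$ have joint density proportional to $e^{-(|v_K|/r)^d}$ on $|v_1|<\dots<|v_K|$. For $d\ge K$, the Gram map sends Lebesgue measure on $(\mathbb R^d)^K$ to a constant multiple of $(\det S)^a\,dS$ on positive definite matrices (Muirhead, 1982, Theorem 2.1.14).

Substitute $S=R^2G$, so that $dS=(R^2)^m\,d(R^2)\,dG$. Since $Ka+m=Kd/2-1$, the law is proportional to

$$(R^2)^{Kd/2-1}e^{-(R/r)^d}\,d(R^2)\cdot W^a\,dG .$$

(ii) By (2), $\eta(T_\varepsilon G)=\varepsilon+(1-\varepsilon)\eta(G)$. The matrix determinant lemma gives

$$\det T_\varepsilon G=(1-\varepsilon)^{K-1}\,\frac{\eta(T_\varepsilon G)}{\eta(G)}\,\det G .$$

Thus $T_\varepsilon$ preserves $Y$. Also, $G-\varepsilon\mathbf 1\mathbf 1^\top$ is positive definite exactly when $\varepsilon<\eta(G)$. So $T_\varepsilon$ maps $\Omega$ bijectively onto $\{G\in\Omega:\eta>\varepsilon\}$ and scales volume by $(1-\varepsilon)^m$. For every Borel set $A$,

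$$\operatorname{vol}\{\eta>\varepsilon,\ Y\in A\}=(1-\varepsilon)^m\operatorname{vol}\{Y\in A\}.$$

Under the uniform law on $\Omega$, therefore, $\eta\sim\operatorname{Beta}(1,m)$ independently of $Y$. Weighting by $W^a=\psi(\eta)^aY^a$ preserves independence. It changes the Beta parameters to $a+1=k/2$ and $m+(K-1)a=(Kd-k)/2$.

(iii) The query and its projection onto $F$ retrieve the same references. Let $(R_0,G_0)$ belong to the projection. Pythagoras' theorem gives $R^2G=R_0^2G_0+\delta^2\mathbf 1\mathbf 1^\top$, which yields the four identities.

The matrix $G_0$ is independent of $R$. Given $R$, the density of $G$ on $\{\eta>\varepsilon\}$ is thus proportional to

$$\det(G-\varepsilon\mathbf 1\mathbf 1^\top)^a=W^a(1-\varepsilon/\eta)^a,$$

and it vanishes elsewhere. This proves (7). □

### A.2 Proof of Theorem 1

*Proof.* Write $G=\begin{pmatrix}g&b^\top\\ b&H\end{pmatrix}$. Schur complements give

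$$W=(g-b^\top H^{-1}b)\det H,\qquad \frac1\eta=\mathbf 1^\top H^{-1}\mathbf 1+\frac{(1-\mathbf 1^\top H^{-1}b)^2\det H}{W}. \tag{8}$$

Change variables from $g$ to $W$. For $w\in(0,1)$, the law $\Pi_w$ has density in $(b,H)$ proportional to

$$\frac1{\det H}\;\mathbb I\Big[\frac{w}{\det H}+b^\top H^{-1}b<H_{11}\Big]. \tag{9}$$

Here $H$ ranges over positive definite matrices whose diagonal increases to $1$. The function (9) has bounded support and is at most $1/w$. Its integral is positive, as is seen by taking $H$ near the identity and $b$ near zero.

By Lemma 1(i), the null density depends on $G$ only through $W$. Hence $\Pi_w$ is the conditional law of $G$ given $R$ and $W=w$ in every regime with $d\ge K$.

For fixed $H$ and $w$, (8) makes $1/\eta$ a nonconstant polynomial in $b$. So $\eta$ has no atoms under $\Pi_w$, and $p_K$ is uniform given $(R,W)$. Dominated convergence in (9) also shows that $p_K$ is continuous on $\Omega$, which we use in Appendix A.5.

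For $K=2$, we have $H=1$. By (9), $b$ is uniform on $(-\sqrt{1-w},\sqrt{1-w})$, and by (8), $\eta$ increases with $b$. Thus $p_2=(1-b/\sqrt{1-W})/2$. Substituting $b=(\ell_1/\ell_2)\cos\omega$ and $W=(\ell_1/\ell_2)^2\sin^2\omega$ gives (4). If $d=1$, then $W=0$ and $b$ is uniform on $(-1,1)$, so (4) is again uniform. □

### A.3 Proof of Theorem 2

*Proof.* (a) Sufficiency is immediate. For necessity, put

$$f(u,w)=\int\varphi(u,G)\,\Pi_w(dG)-\alpha,\qquad F_d(u)=E_{d,1,0}\,f(u,W).$$

Parity and Lemma 1(i) give

$$\int_0^\infty F_d(v^{1/d})\,v^{K-1}e^{-v/r^d}\,dv=0\qquad\text{for all } r>0. \tag{10}$$

By uniqueness of Laplace transforms, $F_d=0$ almost everywhere. Apply this with $d=K+1+2j$ for $j=0,1,\dots$, so that $a=j$. Let $\pi$ be the law of $W$ for a uniform element of $\Omega$. For almost every $u$,

$$\int_0^1 f(u,w)\,w^j\,\pi(dw)=0\qquad\text{for all } j\ge0.$$

Polynomials are dense in $C[0,1]$, so $f(u,\cdot)=0$ $\pi$-almost everywhere.

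(b) Let $\tau(w)=\inf\{t:\Pi_w(\eta\ge t)\le\alpha\}$, so that $\varphi_K^\star=\mathbb I[\eta\ge\tau(W)]$. When $d>K$, we have $a\ge0$, and (7) is nondecreasing in $\eta$. Therefore

$$(\varphi_K^\star-\varphi)\big(L_\delta(R,\eta)-L_\delta(R,\tau(W))\big)\ge0. \tag{11}$$

Take the null expectation given $(R,W)$. By (a), the term containing $L_\delta(R,\tau(W))$ contributes zero. Averaging over $(R,W)$ proves (5).

If equality holds for all $\delta$, then (11) vanishes almost everywhere, simultaneously for all rational $\delta$. Almost surely $\eta\ne\tau(W)$, and some rational $\delta$ places $\delta^2/R^2$ strictly between them. Exactly one of the two likelihood ratios in (11) is then zero. This forces $\varphi=\varphi_K^\star$.

(c) The set $\{0\le\varphi\le1\}$ is weak-* compact in $L^\infty((0,\infty)\times\Omega)$. By Lemma 1, FPRs and powers are weak-* continuous. Consider the closed set on which (5) is violated by at least $\zeta$, together with the closed sets

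$$\{\varphi:|E_{d',r',0}\varphi-\alpha|\le\beta\},\qquad d'\ge K,\quad r'>0,\quad\beta>0.$$

By (b), their intersection is empty. So some finite subfamily has empty intersection. □

### A.4 Proof of Theorem 3

We use the fact that a log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$ (Lovász & Vempala, 2007, Lemma 5.5). Such a density is unimodal, so a shift by $u$ changes its law by at most $|u|/\sigma$ in total variation.

For $d>K$, the null law of $\eta$ is log-concave. Its mean is $\bar\eta=k/(Kd)$. Its variance $\sigma^2$ satisfies

$$\sigma^2=\frac{2k(K-1)(d+1)}{K^2d^2(Kd+2)},\qquad \frac{k}{\sigma^2d^2N}=\frac{K(Kd+2)}{(K-1)^2(d+1)}\le4. \tag{12}$$

The last ratio tends to one as $K\to\infty$.

*Proof of (a).* A Laplace transform is analytic, so (10) on an interval of $r$ already gives $E_{d,r,0}[\varphi\mid R]=\alpha$ almost everywhere.

Condition on $R$. The likelihood ratio is a nondecreasing function of $\eta$, so the total variation distance between null and alternative is attained on an upper tail of $\eta$. The alternative raises $\eta$ by at most $\varepsilon$. That distance is therefore at most

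$$\sup_tP_{d,r,0}(t-\varepsilon<\eta\le t)\le\varepsilon/\sigma .$$

With $V\sim\operatorname{Gamma}(K,1)$, Jensen's inequality gives

$$E\varepsilon\le\frac{\delta^2}{r^2}\,EV^{-2/d}\le\frac{\delta^2}{r^2}\,(K-1)^{-2/d}\le\frac{\delta^2}{r^2}.$$

By (12), the power is at most $\alpha+2\theta$. □

*Proof of (b).* Use the coordinates $Z_{ij}=\sqrt d\,G_{ij}$ for $i<j$, and $U_i=d(1-G_{ii})$. Then $U_1>\dots>U_K=0$. Put

$$S=\sum_{i<j}Z_{ij},\qquad Q=\sum_{i<j}Z_{ij}^2+\sum_{i<K}U_i .$$

Expansion at $G=I$ gives, uniformly on bounded sets,

$$-d\log W\to Q,\qquad \tfrac12\sqrt d\,(K-1/\eta)\to S. \tag{13}$$

The eigenvalues of $G$ lie in $(0,K]$, where $\log t\le t-1-(t-1)^2/(2K^2)$. Summing over them gives $-d\log W\ge Q/K^2$ throughout $\Omega$.

By dominated convergence, the null law of $(Z,U)$ converges in total variation to the law with density proportional to $e^{-Q/2}$. In this limit, the $Z_{ij}$ are independent standard normals. Independently, the $U_i$ with $i<K$ are an ordered sample of $\chi_2^2$ variables.

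Under the alternative, $Z$ becomes $(1-\varepsilon)Z+\varepsilon\sqrt d$ and $U$ becomes $(1-\varepsilon)U$. Here $\varepsilon$ is independent of the null coordinates, and $\varepsilon\sqrt d\to\theta/\sqrt N$ in probability. Invertible affine maps act continuously on densities in $L^1$. So the alternative converges in total variation to the same limit, with each $Z_{ij}$ shifted by $\theta/\sqrt N$.

We next identify the limit of the p-value. Suppose $-d\log w\to q>0$, and express (9) in the coordinates $(Z,U_2,\dots,U_{K-1})$. Its support stays bounded, since $Q\le-K^2d\log w$. On that support, $\det H\to1$ and

$$U_1\to q-\sum_{i<j}Z_{ij}^2-\sum_{i\ge2}U_i .$$

Thus $\Pi_w$ converges in total variation, in these coordinates, to the limiting null law given $Q=q$. Under that law $S$ has no atoms. By (13), $p_K$ converges pointwise to the upper-tail p-value of $S$ given $Q$.

In the limiting null model, $Q$ is the squared norm of a standard Gaussian vector in dimension $N+2(K-1)$. The variable $S/\sqrt N$ is one of its coordinates in an orthonormal basis. With $\nu=N+2K-3$, the Student statistic

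$$\frac{S/\sqrt N}{\sqrt{(Q-S^2/N)/\nu}}$$

is independent of $Q$ and increases with $S$ at fixed $Q$. So the limiting p-value is Student's. Under the limiting alternative, the statistic is noncentral $t_\nu$ with noncentrality $\theta$. Total variation convergence and pointwise convergence of $p_K$ now give the claim. □

For (c), we show that $W$ becomes nearly independent of $\eta$.

**Lemma 2.** *Let $d>K\ge3$. A shift by $u$ changes the law of $\log Y$ by at most $|u|/\varsigma$ in total variation, where*

$$\varsigma^2=\sum_{j=1}^{K-2}\Big(\frac2{d-j}-\frac2d\Big)\ge\frac{(K-1)(K-2)}{d^2}.$$

*Proof.* Under the null, given $y_K$, the other $K-1$ references in random order are independent and uniform in the ball of radius $R$. The squared distance from a uniform point of the unit $d$-ball to a $j$-dimensional linear subspace has law $\operatorname{Beta}((d-j)/2,\,1+j/2)$. Let $\beta_j$ be independent variables with these laws. Gram–Schmidt, starting from $y_K-x$, shows that $W$ has the law of $\prod_{j=1}^{K-1}\beta_j$.

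By Lemma 1(ii), $EY^t=EW^t/E\psi(\eta)^t$ for $t\ge0$. Put $s=d/2+t$. Up to factors independent of $t$, Gauss's multiplication formula gives

$$\frac{E\beta_{K-1}^t}{E\psi(\eta)^t}\propto\frac{\Gamma(Ks)}{\Gamma(s+1)\,\Gamma\big((K-1)(s+\frac12)\big)}\propto\Big(\frac{K^K}{(K-1)^{K-1}}\Big)^t\,\frac{\Gamma(s+1-\frac1K)}{\Gamma(s+1)}\prod_{i=0}^{K-2}\frac{\Gamma(s+\frac iK)}{\Gamma(s+\frac12+\frac i{K-1})}.$$

Each Gamma ratio on the right is proportional to the $t$-th moment of a Beta variable. Bounded laws are determined by their moments. Hence $\log Y$ has the law of $\sum_{j\le K-2}\log\beta_j$ plus an independent variable.

Each $\log\beta_j$ has a log-concave density, and so does their sum. Moreover,

$$\operatorname{Var}\log\operatorname{Beta}(p,q)=\sum_{n\ge0}\Big(\frac1{(p+n)^2}-\frac1{(p+q+n)^2}\Big)\ge\frac1p-\frac1{p+q}.$$

The sum therefore has variance at least $\varsigma^2$. Adding an independent variable cannot increase total variation distance. □

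*Proof of (c).* By Lemma 1(ii) and the representation of a Beta variable by Gamma variables, $(\eta-\bar\eta)/\sigma$ converges in law to $\xi$ under the null. In probability, $R_0/r\to1$ and $\eta(G_0)\to0$. By (12), $\varepsilon/\sigma\to\theta$ in probability. So the limit under the alternative is $\xi+\theta$.

We claim that under either law

$$\Delta:=\log\psi(\eta)-\log\psi(\bar\eta)=o_P(\varsigma). \tag{14}$$

If $k$ is fixed, then $\eta/\bar\eta$ converges in law to a positive variable and $K\bar\eta\to0$. Thus $\Delta=O_P(1)$, while $\varsigma\to\infty$.

If $k\to\infty$, then $\eta-\bar\eta=O_P(\bar\eta/\sqrt k)$. We have

$$(\log\psi)'(\bar\eta)=\frac{K-1}{d\,\bar\eta(1-\bar\eta)},$$

and $(\log\psi)''=O(\bar\eta^{-2})$ on $[\bar\eta/2,2\bar\eta]$. Hence $\Delta=O_P\big(K/(d\sqrt k)+1/k\big)$. This is $o_P(K/d)$, because $d/(Kk)\le1/K+1/k$. So (14) holds in both cases.

Under either law, $Y$ is independent of $\eta$ and has the same distribution. Let $\Lambda$ be the law of $\log Y+\log\psi(\bar\eta)$. By Lemma 2 and (14), the joint law of $(\eta,\log W)$ is within $o(1)$ in total variation of the product of its first marginal with $\Lambda$.

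Write $P_0=P_{d,r,0}$ and $\tilde\tau=(\tau(W)-\bar\eta)/\sigma$. For $t>\xi_\alpha$, the exact conditional level of the hull test gives

$$\alpha P_0(\tilde\tau\ge t)\le P_0(\eta\ge\bar\eta+t\sigma,\ \tilde\tau\ge t)=\Pr(\xi\ge t)\,P_0(\tilde\tau\ge t)+o(1).$$

Since $\Pr(\xi\ge t)<\alpha$, we get $P_0(\tilde\tau\ge t)\to0$. For $t<\xi_\alpha$, the reverse inequality holds on $\{\tilde\tau\le t\}$ and gives $P_0(\tilde\tau\le t)\to0$.

Thus $\tilde\tau\to\xi_\alpha$ in null probability. The same holds under the alternative, since both laws of $\log W$ are within $o(1)$ of $\Lambda$. The power therefore converges to $\Pr(\xi+\theta>\xi_\alpha)$. □

### A.5 Proof of Theorem 4

We use two standard results.

- If $\mu$ has a density with respect to $d$-dimensional Hausdorff measure on a countable union of $d$-dimensional $C^1$ submanifolds, then at $\mu$-almost every $x$ the measures $t^{-d}\mu(x+t\,\cdot)$ converge vaguely as $t\to0$. The limit is a positive multiple of Lebesgue measure on a $d$-plane (Ambrosio et al., 2000, Theorem 2.83).
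- If $M\lambda_M\to\lambda$ vaguely, with $\lambda$ a Radon measure, then $M$ independent points of law $\lambda_M$ converge in distribution to a Poisson process of intensity $\lambda$ (Resnick, 1987, Proposition 3.21).

*Proof.* (a) Group the components of $\mu_c$ by dimension. These groups are mutually singular. By Besicovitch's differentiation theorem, the other groups have vanishing relative mass in small balls around almost every point of a given group. So the first result holds at $\mu_c$-almost every $x$, with $d$ depending on $x$.

At such a point, center the references at $x$ and scale them by $M^{1/d}$. They converge to a regime of Section 2.1. The statistic $p_K$ is scale invariant and, by Appendix A.2, almost surely continuous at the limit. Theorem 1 shows that it converges to a uniform variable. Given $X$, the channel p-values are independent, because their reference samples are. This proves (a).

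(b) Let $X'$ be an independent copy of $X$, scored against the same references. Almost surely, $X$ and $X'$ differ in every channel. Apply the Poisson limit on the disjoint union of two neighborhoods. The two limiting processes are independent, so the probability that both queries are flagged, given $(X,X')$, tends to $\alpha^2$.

By dominated convergence, $\Pr(\mathrm{alarm},X\in A\mid\text{references})$ has mean tending to $\alpha\Pr(X\in A)$. Its second moment tends to the square of that value. This proves (b).

(c) Near $x$, write the manifold as $y=x+(v,h(v))$, with $h(v)=O(|v|^2)$ and $Dh(v)=O(|v|)$. Represent $y$ by $u=|y-x|\,v/|v|\in\mathbb R^d$. Along each ray, both $|u|/|v|$ and $d|u|/d|v|$ equal $1+O(|v|^2)$. Hence, for some vector $\beta$, the density of $u$ is proportional to $1+\langle\beta,u\rangle+O(|u|^2)$.

We have $|u_j|=\ell_j$. If $\omega'$ is the angle between $u_1$ and $u_2$, then $|\cos\omega-\cos\omega'|\le C_0R^2$ for a constant $C_0$.

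Condition on a small $R$, and compare $(u_1,u_2)$ with independent uniform points of the ball and the sphere of radius $R$. The relative density is $1+\langle\beta,u_1+u_2\rangle+O(R^2)$. By (4), the event $\{p_2\le\alpha\}$ lies between the two events

$$\Big\{\cos\omega'\pm C_0R^2\ge q_\alpha\sqrt{\ell_2^2/\ell_1^2-1}\Big\},\qquad q_\alpha=\frac{1-2\alpha}{2\sqrt{\alpha(1-\alpha)}}.$$

Both are invariant under $(u_1,u_2)\mapsto(-u_1,-u_2)$, so the linear term integrates to zero.

Under the uniform laws, $(\ell_1/\ell_2)^d$ is uniform and independent of $\omega'$. The two probabilities are therefore

$$E\Big[1-\big(1+(\cos\omega'\pm C_0R^2)_+^2/q_\alpha^2\big)^{-d/2}\Big]=\alpha+O(R^2),$$

since this expression is Lipschitz in the shift and equals $\alpha$ at zero shift. Finally, a ball of radius $t\le1$ around $x$ has mass at least a constant times $t^d$. This gives $E\min(R^2,1)=O(M^{-2/d})$. □

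### A.6 Proof of Theorem 5

The next lemma uses the negligible overlap of high-dimensional balls, as in Newman et al. (1983).

**Lemma 3.** *Fix $K$ and let $d\to\infty$. Under $P_{d,1,0}$, all $\ell_j$ and $\rho_j$ converge to $1$ in probability, and $\Pr(\ell_1>\max_j\rho_j)\to1/(K+1)$.*

*Proof.* We have $\ell_j^d\sim\operatorname{Gamma}(j,1)$, and the directions of the $y_j-x$ are independent and uniform. Thus $\ell_j\to1$ and $|y_i-y_j|\to\sqrt2$ in probability. Given $y_1,\dots,y_K$, the remaining references form a Poisson process outside the ball of radius $R$ around $x$.

Fix $u_1,\dots,u_K>0$. That ball and the balls of radius $u_j^{1/d}$ around the $y_j$ have radii $1+o_P(1)$. Their centers are at least $1-o_P(1)$ apart. With probability tending to one, each pairwise intersection lies in a ball of radius $0.9$, whose mean count is $0.9^d$.

It follows that the conditional probability that $\rho_j^d>u_j$ for all $j$ tends to $e^{-\sum_ju_j}$. So $(\ell_1^d,\rho_1^d,\dots,\rho_K^d)$ converges to $K+1$ independent standard exponentials. □

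*Proof of Theorem 5.* Assume without loss of generality that $\zeta<1-\alpha$. Write $\rho_{\max}=\max_j\rho_j$.

**The family.** By Lemma 3, there are $d_0$ and $t>1$, depending only on $K$ and $\alpha$, such that

$$P_{d_0,1,0}(\ell_1>t\rho_{\max})>\alpha. \tag{15}$$

Set $\kappa=\sqrt{t^2-1}$. Choose $\gamma>1$ and an integer $n\ge1$ so that the event

$$A=\{\ell_1\ge t\gamma^3\rho_{\max},\ \ \gamma^{-n}<\rho_{\max}\le\gamma^n\}$$

still has probability above $\alpha$. Choose an integer $J$ with $\gamma^{J-2}\ge t$. The family consists of $(d_0,1)$ and the regimes $(d_1,\gamma^i)$ for $-n\le i\le n+B(J+2)$, with $d_1$ large.

In regime $(d_1,\gamma^i)$, call an outcome *good* if the $K$ isolations and the $K$ distances from the projected query all lie in $(\gamma^{i-1},\gamma^{i+1})$. By Lemma 3 and scaling, this has probability at least $1-\zeta$ for large $d_1$. On a good outcome, all $\ell_j<t\gamma^{i+1}$, both for $\delta=0$ and for $\delta=\kappa\gamma^i$.

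At $\delta=\kappa\gamma^i$, as $d_1\to\infty$, we have $\ell_1/\ell_2\to1$ and $\cos\omega\to\kappa^2/(1+\kappa^2)>0$ in probability. By (4), $p_2\to0$. So $\varphi_2^\star$ has power at least $1-\zeta$ in all these regimes once $d_1$ is large. It remains to find one in which the given rule flags no good outcome.

**Monotone rules.** If $\varphi(t\gamma^{i+1}\mathbf 1,\gamma^{i-1}\mathbf 1)=0$ for some index $i$ in the family, that regime works. Suppose instead that all these values are $1$. On $A$, choose $i$ with $\gamma^{i-2}<\rho_{\max}\le\gamma^{i-1}$. Then $\ell_1>t\gamma^{i+1}$, so the rule raises an alarm. Its FPR in $(d_0,1)$ exceeds $\alpha$, a contradiction.

**Binned rules.** Consider the $B$ consecutive intervals

$$I_i=[\gamma^{i-1},\gamma^{i+J+1}],\qquad i=0,\ J+2,\ \dots,\ (B-1)(J+2).$$

The function $u\mapsto b(u\mathbf 1)$ increases at most $B-1$ times. So it has the same value $b_0$ at both ends of some $I_i$. By monotonicity, $b=b_0$ on the cube $I_i^K$.

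In regime $(d_1,\gamma^{i+J})$, good outcomes have $\rho\in I_i^K$ and all $\ell_j>\gamma^{i+J-1}\ge t\gamma^{i+1}$. Their probability exceeds $\alpha$, so some good normal outcome is not flagged. Hence $\tau_{b_0}\ge s(t\gamma^{i+1}\mathbf 1)$. The rule therefore flags no good outcome in regime $(d_1,\gamma^i)$.

**The explicit constant.** Take $K=d_0=1$ and rescale to unit intensity. Then $\ell_1$ is exponential with rate $2$. For $t\ge1$, the event $\rho_1<\ell_1/t$ occurs exactly when a reference lies within $\ell_1/t$ beyond $y_1$. Its probability is $E[1-e^{-\ell_1/t}]=1/(2t+1)$. At $t=\sqrt{82}$ this exceeds $0.05$, so (15) holds with $\kappa=9$. □

### A.7 Proof of Proposition 1

*Proof.* Let $e=(y_2-y_1)/|y_2-y_1|$, which is parallel to $F$. Discard the references in the slab $|\langle y-x,e\rangle|\le\ell_2$. Translate those on each side toward the middle by $\ell_2$ along $e$, closing the gap.

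The slab contains the ball searched to find $y_1$ and $y_2$. Given these two points, the translated references therefore form a homogeneous Poisson process on $F$ with the original intensity. Let $b_1<b_2$ be the distances from $y_1$ to its two nearest points in this process. Define

$$T=\frac{\log(\ell_1/b_1)}{\log(b_2/b_1)}.$$

The variables $V_i=(b_i/r)^d$ are the first two arrival times of a unit-rate Poisson process, independent of $\ell_1$. With an independent standard exponential $V$,

$$d\log(\ell_1/r)=\tfrac d2\log\big(V^{2/d}+\delta^2/r^2\big). \tag{16}$$

For $\delta=0$, this gives $T=\log(V/V_1)/\log(V_2/V_1)$. Its law is continuous and does not depend on $(d,r)$. Raise an alarm when $T$ exceeds the upper $\alpha$-quantile of that law.

If $d\to\infty$ and $d\delta^2/r^2\to\infty$, then (16) tends to infinity in probability, and so does $T$. The same calculation shows that thresholding $\ell_1$ succeeds at this scale when the regime is known. □

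## B LIMITATIONS AND FUTURE WORK

We report no experiments and make no claim about performance on TSB-AD-M. The exact results concern flat Poisson regimes, with probabilities taken over the references. Theorem 4 covers curved regimes, but its rate is slow in high dimension. References chosen by clustering, and scores averaged over overlapping windows, are not covered.

Our parity is across true regimes and across levels of $(R,W)$. It does not imply equal FPRs across the isolation bins used in RestoreAD's diagnostics. Our power results concern anomalies displaced from the normal support.

Finally, neither lower bound covers every use of isolation. Proposition 1 shows that further references can improve resolution without losing parity. Finding the best power for a given budget of adaptive retrievals remains open.
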